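# How Few Messages Can FlexPD Use? Lower Bounds and Near-Optimal Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansoori and Wei observed that one of their FlexPD primal-dual algorithms used the least communication on a 4-regular graph. We ask how much any choice of network and parameters can gain. The setting is quadratic local objectives with condition number $\kappa$, common constant stepsizes and positive edge weights. For large networks and large $\kappa$, every FlexPD algorithm needs at least $7.41\sqrt\kappa$ messages per agent to reduce the worst-case error by a factor $e$. Random 4-regular graphs come within $0.7\%$ of this bound, yet an irregular network beats every regular one.

The main tool is a lower bound on the Laplacian condition number $\chi$ of large weighted graphs with average degree $d>2$, with no girth assumption. It proves the Ramanujan bound conjectured by Batson, Spielman and Srivastava for $3\le d\le5$. Near $d=2$, where the conjecture is false, it places the optimal value of $(d-2)\chi$ asymptotically between $44.36$ and $44.79$.

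## I. Introduction

Consider $n$ agents on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ who solve
$$\min_x\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax=0,\tag{1}$$
where $A$ is a weighted edge-node incidence matrix. The FlexPD framework [1] solves (1) by taking $T$ primal steps before each dual step. In its topology experiment, which uses quadratic objectives, a 4-regular graph needs less communication than a path, a ring, a dense random graph or a complete graph.

Extra edges shorten a run but make each round more expensive. Let $d=2|\mathcal E|/n$ be the average degree, and let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $A'A$. We will see that the network enters the message cost of optimally tuned FlexPD only through $d\sqrt\chi$, to leading order. The difficulty is to bound this product over irregular weighted graphs, especially very sparse ones.

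### A. Related Work

The order $\sqrt{\kappa\chi}$ is optimal for the number of rounds of gossip methods [2], and local gradient steps can give the factor $\sqrt\kappa$ [3]. Ramanujan graphs were proposed for consensus in [4], and for reducing the total communication of decentralized optimization in [5].

Batson, Spielman and Srivastava [6] conjectured that, as $n\to\infty$, every weighted graph of average degree $d$ satisfies the Ramanujan bound
$$\chi\ge\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}-o(1).\tag{2}$$
They proved $\chi\ge1+2/\sqrt d-o(1)$. Srivastava and Trevisan [7] obtained $1+4/\sqrt d-O(d^{-5/8})$ under a girth assumption. Chen, Shi and Trevisan [8] obtained the same leading terms for graphs with constant weighted degree or few short odd cycles. The last two results are asymptotic in $d$.

At the sparse end, Ma, Tang, Wang and Zheng [9] disproved (2) for infinitely many $d$ slightly above 2, by attaching pendant vertices to Ramanujan graphs. A proof for small $d$ must therefore account for leaves and induced paths.

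Our test vectors descend from Nilli [10]. Averaging non-backtracking walks over starting points follows Hoory [11]. Square roots of walk probabilities, taken with and without alternating signs, are used in [7]. The comparison of two graph embeddings edge by edge appears in [12].

### B. Contributions

We prove three results for networks with positive weights, as $n\to\infty$.

1. **Sparse networks.** Theorem III.7 gives an explicit bound $\chi\ge\chi_*(d)-o(1)$ for every $d>2$. It equals (2) for $3\le d\le5$, so cubic Ramanujan graphs are asymptotically optimal among all weighted graphs with $3n/2$ edges. As $d\downarrow2$ it is sharp to within $1\%$ (Theorem IV.1).
2. **A limit for FlexPD.** For quadratic objectives, common constant stepsizes and large $\kappa$, no choice of algorithm, parameters or network brings the message cost below $7.41\sqrt\kappa$ (Theorem III.8).
3. **The role of degree four.** The best constant among regular networks is $4+2\sqrt3=7.4641\ldots$, attained only at degree four. An irregular network achieves $9\sqrt{11}/4=7.4624\ldots$ (Theorem IV.2).

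The main new step replaces the degrees by real-valued *effective degrees*, defined by a fixed-point equation on the graph. They account for leaves and paths without case analysis. A random choice of signs then handles short cycles.

Section II defines the message cost, Section III contains the analysis, Section IV constructs the networks, and Section V concludes.

**Notations:** A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $t_+=\max\{t,0\}$. The eigenvalues of a weighted Laplacian $W$ are $0=\mu_1(W)\le\dots\le\mu_n(W)$. Degrees count edges and ignore weights.

## II. Algorithms and Their Message Cost

A *network* is a connected simple graph with positive edge weights $w_{ij}$. The row of $A$ for edge $ij$ has entries $\pm\sqrt{w_{ij}}$, so $A'A$ is the weighted Laplacian and $\chi=\mu_n/\mu_2$.

**Assumption 1.** Each $f_i$ is a scalar quadratic with second derivative $h_i\in[m,L]$, where $m>0$. We write $\kappa=L/m$ and $H=\operatorname{diag}(h_i)$.

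**Assumption 2.** The matrix $B$ is symmetric and positive semidefinite, its null space is spanned by $\mathbf 1$, and its off-diagonal entries are supported on $\mathcal E$.

Our lower bounds also apply to any larger function class, such as that of [1]. We do not impose the additional bound on the norm of $B$ used there for FlexPD-G.

Fix $\alpha,\beta>0$ and $T\ge1$. Starting from $x^{k+1,0}=x^k$, FlexPD performs
$$x^{k+1,t}=x^{k+1,t-1}-\alpha\big(\nabla f(\hat x)+A'\lambda^k+B\check x\big),\qquad t=1,\dots,T,$$
where $f=\sum_i f_i$. It then sets $x^{k+1}=x^{k+1,T}$ and $\lambda^{k+1}=\lambda^k+\beta Ax^{k+1}$. The variants are as follows.

| Algorithm | $\hat x$ | $\check x$ | Rounds $R$ | Matrix $J$ |
|---|---|---|---|---|
| FlexPD-F | $x^{k+1,t-1}$ | $x^{k+1,t-1}$ | $T$ | $H+B$ |
| FlexPD-G | $x^{k+1,t-1}$ | $x^k$ | $1$ | $H$ |
| FlexPD-C | $x^k$ | $x^{k+1,t-1}$ | $T$ | $B$ |

In one round each agent sends one number to each neighbor. Both ends of an edge store its multiplier.

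Let $(x^*,\lambda^*)$ be a primal-dual solution, $W=\beta A'A$ and $\Omega=\alpha\sum_{t=0}^{T-1}(I-\alpha J)^t$. The errors $u=x-x^*$ and $y=A'(\lambda-\lambda^*)$ obey
$$u^{k+1}=u^k-\Omega\big((H+B)u^k+y^k\big),\qquad y^{k+1}=y^k+Wu^{k+1}.\tag{3}$$
Let $\varrho$ be the supremum over $H$ of the spectral radius of (3) on $\mathbb R^n\times\mathbf 1^\perp$. The *message cost* is $dR/\ln(1/\varrho)$, or $\infty$ if $\varrho\ge1$. It is the asymptotic average number of messages per agent for each reduction of the error by a factor $e$. For a given network, $\mathcal M_\kappa$ denotes its infimum over the three algorithms and all $\alpha,\beta,T,B$.

Suppose that $\Omega$ is invertible. Eliminating $y$ shows that $\zeta\ne1$ is an eigenvalue of (3) exactly when
$$N(\zeta)=(\zeta-1)^2\Omega^{-1}+(\zeta-1)(H+B)+\zeta W$$
is singular. For FlexPD-G we have $\Omega=\operatorname{diag}(\omega(h_i))$, where $h\,\omega(h)=1-(1-\alpha h)^T$.

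## III. Convergence Analysis

Subsection III-A reduces the message cost to $d\sqrt\chi$. Subsection III-B bounds $\chi$, and Subsection III-C combines the two.

### A. Message Cost on a Given Network

Comparing networks requires the leading constant of the rate. Lemmas III.1 and III.2 bound it from both sides.

**Lemma III.1.** *For every $\eta\in(0,1)$ there is $\kappa_0$, independent of the network, such that for $\kappa\ge\kappa_0$ every tuning of FlexPD-G has $\varrho>1-2(1+\eta)/\sqrt{\kappa\chi}$.*

*Proof.* Put $\delta=2(1+\eta)/\sqrt{\kappa\chi}\le4/\sqrt\kappa$ and suppose $\varrho\le1-\delta$. Take $H=hI$. The eigenvector $(\mathbf 1,0)$ gives $|1-\alpha h|^T\le1-\delta$ for all $h\in[m,L]$. Hence $\alpha L<2$ and $h\omega(h)\ge\delta$.

For real $\zeta$, the symmetric matrix $N(\zeta)$ preserves $\mathbf 1^\perp$. On this space it is positive definite at $\zeta=1$ and as $\zeta\to-\infty$, and it is nonsingular for $|\zeta|>1-\delta$. Thus $N(-1)\succ0$ and $N(1-\delta)\succeq0$ there. The first relation, with $h=m$, and the second give
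$$\mu_n(W)\le\frac4{\omega(m)}\le\frac{4m}\delta,\qquad \mu_2(W)\ge\delta h\Big(1-\frac{\delta}{h\omega(h)}\Big).$$

Choose $h=(1-\kappa^{-1/4})L$. If $\alpha h\ge1$, then $|1-\alpha h|\le1-2\kappa^{-1/4}$, so $h\omega(h)\ge2\kappa^{-1/4}$. If $\alpha h<1$, Bernoulli's inequality gives
$$(1-\alpha h)^T\le(1-\alpha m)^{Th/m}\le(1+\delta h/m)^{-1},$$
so $\delta/(h\omega(h))\le\delta+m/h$. In both cases $\delta/(h\omega(h))=O(\kappa^{-1/4})$ with an absolute constant. It follows that $\chi\le(1+O(\kappa^{-1/4}))\chi/(1+\eta)^2$, which is false for large $\kappa$. ∎

**Lemma III.2.** *Fix a network and $\eta\in(0,1/5)$. Set $\alpha=1/L$, $T=\lceil2\sqrt{\kappa/\chi}\rceil$ and $\tau=\alpha T$. Choose $\beta$ so that $\mu_n(W)=4(1-4\eta)/\tau$, and let $B=\eta W$. For large $\kappa$, FlexPD-G has $\varrho\le1-\delta$, where $\delta=2(1-5\eta)/\sqrt{\kappa\chi}$.*

*Proof.* All estimates are uniform in $H$ as $\kappa\to\infty$. We have
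$$m\omega(m)\sim\frac{2}{\sqrt{\kappa\chi}},\qquad \mu_2(W)\sim\frac{2(1-4\eta)L}{\sqrt{\kappa\chi}},$$
as well as $m\omega(m)\le h\omega(h)\le1$ and $1/\omega(h)\le1/\tau+h$.

A fixed point of (3) has $u$ proportional to $\mathbf 1$ and $Hu=-y\perp\mathbf 1$, so it is zero. Thus $1$ is not an eigenvalue. For $\zeta>1$ we have $N(\zeta)\succ0$. Three cases with $|\zeta|\ge1-\delta$ remain.

*Case $\zeta=1-t$ with $0<t\le\delta$.* Since $t<h_i\omega(h_i)$, we have $\mathbf 1'N\mathbf 1<0$. On unit vectors in $\mathbf 1^\perp$, the quadratic form of $N$ is at least $(1-t-\eta t)\mu_2(W)-tL>0$. So $N$ has one negative and $n-1$ positive eigenvalues.

*Case $\zeta\le-(1-\delta)$.* Here
$$N(\zeta)/(1-\zeta)^2\succeq\Omega^{-1}-H/(2-\delta)-(\eta+\tfrac14)W.$$
The last matrix has norm $(1-16\eta^2)/\tau$. It therefore suffices to show $1/\omega(h)-h/(2-\delta)\ge(1-o(1))/\tau$. For $\tau h\ge3$, use $1/\omega(h)\ge h$. For $v=\tau h\le3$, the limit $T\to\infty$ gives $\tau/\omega(h)=v/(1-e^{-v})+o(1)$, and $v/(1-e^{-v})\ge1+v/2$.

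*Case $\zeta$ not real.* Suppose $N(\zeta)u=0$ with $u\ne0$. The real quadratic $u^*N(\cdot)u$ has roots $\zeta$ and $\bar\zeta$, so
$$|\zeta|^2=1-\frac{u^*(H+B)u}{u^*\Omega^{-1}u}.$$
Together with $\Omega^{-1}\preceq I/\tau+H$, this yields $u^*Bu\le3\delta\|u\|^2/\tau$. Since $\tau B$ is a fixed matrix with null space spanned by $\mathbf 1$, we may scale $u$ so that every $u_i=1+o(1)$.

The equation $\mathbf 1'N(\zeta)u=0$ now gives $1-\zeta=(1+o(1))t$, where $t=\sum_ih_i/\sum_i\omega(h_i)^{-1}\in[m\omega(m),1]$. Hence $|\zeta|\le1-(1-o(1))m\omega(m)<1-\delta$, a contradiction. ∎

**Theorem III.3.** *Under Assumptions 1 and 2, as $\kappa\to\infty$ and uniformly over networks,*
$$\mathcal M_\kappa\ge\min\Big\{\frac{\kappa-1}2,\ (1-o(1))\frac{d\sqrt{\kappa\chi}}2\Big\}.$$
*For each fixed network, $\mathcal M_\kappa/\sqrt\kappa\to d\sqrt\chi/2$.*

*Proof.* For $H=hI$, the vector $(\mathbf 1,0)$ has eigenvalue $(1-\alpha h)^T$ under FlexPD-F and $1-T\alpha h$ under FlexPD-C. Taking the worse of $h=m$ and $h=L$ gives $\varrho\ge(\frac{\kappa-1}{\kappa+1})^R$ for both. Their cost is thus at least $(\kappa-1)/2$. The two lemmas cover FlexPD-G. ∎

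### B. Condition Number of Sparse Networks

For $2<d\le5$ define $r>0$ by
$$r^{-2}=\tfrac12\big(3+\sqrt{13-4d}\big)\quad(d\le3),\qquad r^{-2}=d-1\quad(d\ge3).$$
Then put
$$s=\begin{cases}2r-r^3,&2<d\le3,\\ (r+1/r)/2,&3\le d\le5,\\ \frac54+\frac3{64}(d-5)\sqrt{d-1},&d\ge5,\end{cases}\qquad \chi_*(d)=\frac{s+1}{s-1}.\tag{4}$$
The function $\chi_*$ is continuous, and on $[3,5]$ it is the fraction in (2).

For $d\le5$ let $K=r^3(s-r)$ and $c=d-2$. Substitution gives
$$s^2-1=Kc\quad(d\le3),\qquad s^2-1=Kc(c+1)/2\quad(3\le d\le5).\tag{5}$$
In this range $1<s\le5/4$, $r\ge1/2$ and $rs<1$.

Each vertex will receive a state $z>0$. With $\sigma=\min\{s,5/4\}$, associate to $z$ the numbers
$$a=\max\{1,\sigma^2z\},\qquad q=\sqrt{a/z},\qquad g=\sqrt{az},\qquad D=2+(1/z-1)_+.$$
We call $D$ the *effective degree*. Note that $q\ge\sigma>1$ and $g\ge(D-1)^{-1/2}$. Finally, define
$$\Theta(q)=\begin{cases}q,&1\le q\le2,\\ 1+q^2/4,&q\ge2,\end{cases}\qquad b=\tfrac12\ln\Theta(q),\qquad \Phi(z)=2g(\cosh2b-s).$$

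Lemma III.4 bounds the vertex cost $\Phi$ by a linear function of $D$. Lemma III.5 chooses states whose effective degrees are controlled by the number of edges. Lemma III.6 turns these states into test vectors, which give Theorem III.7.

**Lemma III.4.** *For every $d>2$ there are $K>0$ and $\Lambda\ge1$ such that $\Phi(z)\le K(D-d)$ for all $z>0$, and $\Phi(\Lambda)\le-Kd$.*

*Proof.* Since $\Phi(z)\to-\infty$ as $z\to\infty$, only the first claim needs proof. First let $d\le5$, so that $\sigma=s$, and take $K$ as above.

*States $z\ge s^{-2}$.* Here $\Phi=-(s^2-1)z$. By (5), for $d\le3$ the claim reads $c(1-z)\le(1/z-1)_+$, which holds because $c\le1$. For $d\ge3$ it reads $c-c(c+1)z/2\le(1/z-1)_+$. This is clear for $z\ge1$, since $c\ge1$. For $z<1$ it follows from
$$c(c+1)z/2+1/z\ge\sqrt{2c(c+1)}\ge c+1.$$

*States $z=x^2$ with $0<x\le1/s$.* Let $\Phi_0=1+x^2-2sx$, which equals $\Phi$ when $x\ge1/2$. By (4) and (5), the function $K(x^{-2}+1-d)-\Phi_0$ has a double zero at $x=r$. Comparing coefficients gives
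$$K(D-d)-\Phi_0=\frac{(x-r)^2}{x^2}\,\Pi(x),\qquad \Pi(x)=(s-r)(2x+r)-x^2.$$
The polynomial $\Pi$ is concave and $\Pi(0)>0$. The previous case and $r\ne1/s$ give $\Pi(1/s)\ge0$. So $\Pi\ge0$ on $[0,1/s]$, which settles $x\ge1/2$.

For $x<1/2$ we have $q=1/x$ and
$$\Phi-\Phi_0\le x\big(\Theta(q)-q\big)=\frac{(1/2-x)^2}{x}\le\frac{(r-x)^2}{4r^2x}.$$
It remains to show $\Pi(x)\ge x/(4r^2)$ on $[0,1/2]$. By concavity it suffices to check $x=1/2$, where the inequality is
$$r(s-r)\,(r+r^2)\ge r^2/4+1/8.$$
For $d\ge3$ this follows from $r(s-r)=(1-r^2)/2\ge1/4$ and $r\ge1/2$. For $d\le3$ we have $r>0.618$, $r^2\le1/2$ and $r(s-r)=r^2(1-r^2)>0.236$. The inequality then follows from $0.236r-0.014r^2>1/8$.

*Degrees $d>5$.* The quantities $a,q,g,b$ are those for $d=5$, where $K=3/32$. Hence $\Phi\le\frac3{32}(D-5)-2(s-\frac54)g$. Convexity gives
$$g\ge(D-1)^{-1/2}\ge(d-1)^{-1/2}\Big(1-\frac{D-d}{2(d-1)}\Big).$$
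The claim follows with $K=\frac3{32}\big(1+\frac{d-5}{2(d-1)}\big)$. ∎

Given states $z_i$, define for each ordered pair of neighbors
$$p_{ij}=\frac{z_i(a_i-z_j)}{a_ia_j-z_iz_j}.$$
The denominator is positive, and direct calculation gives
$$a_jp_{ij}=z_i(1-p_{ji}),\qquad 1-p_{ij}-p_{ji}=\frac{(a_i-z_j)(a_j-z_i)}{a_ia_j-z_iz_j}.\tag{6}$$

**Lemma III.5.** *Let $(\mathcal V_0,\mathcal E_0)$ be a graph with degrees at most $\Delta$, where $\Delta\ge2$, and let $0<\varepsilon\le1/2$. There are states $z_i\in[1/(4\Delta),\Lambda]$ such that $p_{ij}\ge0$, $\sum_jp_{ij}\le1-\varepsilon$ for all $i$, and*
$$(1-\varepsilon)\sum_{i:\,z_i<\Lambda}D_i\le2|\mathcal E_0|.$$

*Proof.* Map each $z_i$ to the projection of $z_i+1-\varepsilon-\sum_j(p_{ij})_+$ onto $[1/(4\Delta),\Lambda]$. This map is continuous, so it has a fixed point by Brouwer's theorem.

If $z_i=1/(4\Delta)$, then $a_i=1$ and $(p_{ij})_+\le z_i$, so the map would increase $z_i$. At the fixed point we therefore have $\sum_j(p_{ij})_+\le1-\varepsilon$, with equality unless $z_i=\Lambda$. In particular $p_{ji}<1$, so the first identity in (6) gives $p_{ij}>0$. Thus $a_i>z_j$ for all neighbors, and the second identity gives $p_{ij}+p_{ji}<1$.

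Since $a_j\ge1$, the first identity also gives $p_{ij}/z_i\le1-p_{ji}$. Consequently $(D_i-2)p_{ij}\le1-p_{ij}-p_{ji}$. Adding the same inequality with $i$ and $j$ exchanged yields
$$D_ip_{ij}+D_jp_{ji}\le2.$$
Summing over the edges completes the proof. ∎

**Lemma III.6.** *For the states of Lemma III.5 there are vectors $X_i$ and random vectors $Y_i$ such that:*

*(a) $\|X_i\|^2=g_i\cosh^2b_i$ and $\|Y_i\|^2=g_i\sinh^2b_i$;*

*(b) $\mathbb E\|Y_i-Y_j\|^2\ge\|X_i-X_j\|^2$ for every edge $ij\in\mathcal E_0$;*

*(c) $X_i'X_j\le2(1-\varepsilon)^{\ell/2}\|X_i\|\|X_j\|$ whenever $i$ and $j$ are at distance more than $2\ell$.*

*Proof.* **The vectors.** Start a walk at $i$. It moves to a neighbor $j$ with probability $p_{ij}$ and otherwise stops. Later steps follow the same rule, conditioned on not returning along the edge just used. Each step stops with probability at least $\varepsilon$.

Let $P_i$ be the law of the stopping vertex. Let $P_{i|j}$ be this law conditioned on the first step not going to $j$. Conditioning on the first step and using (6), we obtain for every edge
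$$P_i=p_{ij}P_{j|i}+(1-p_{ij})P_{i|j},\qquad P_j=\frac{a_j}{z_i}\,p_{ij}P_{j|i}+\frac{z_j}{a_i}\,(1-p_{ij})P_{i|j}.$$

Fix a vertex $o$ and put $Q_i=P_i(o)/g_i$. On an edge, $Q_i$ and $Q_j$ vanish together. When $Q_i>0$, let $\pi_{ij}=p_{ij}P_{j|i}(o)/P_i(o)$. This is the probability of a first step to $j$ given a stop at $o$, so $\sum_j\pi_{ij}\le1$. With $\bar q=\sqrt{q_iq_j}$, the two identities give
$$Q_j/Q_i=\pi_{ij}\,\bar q^{\,2}+(1-\pi_{ij})\,\bar q^{\,-2}.\tag{7}$$

Order the vertices by decreasing $Q_i$, breaking ties arbitrarily, and assign signs $\xi_i(o)$ in this order. A vertex $i$ with $Q_i>0$ selects at most one earlier neighbor, choosing $j$ with probability $\pi_{ij}$, and takes the sign opposite to that of $j$. A vertex that selects nobody takes $+1$. Do this for every $o$, and define
$$X_i(o)=\sqrt{g_iP_i(o)}\,\cosh b_i,\qquad Y_i(o)=\xi_i(o)\sqrt{g_iP_i(o)}\,\sinh b_i.$$
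Claim (a) is immediate. Each $P_i$ has mass at most $(1-\varepsilon)^\ell$ beyond distance $\ell$ from $i$, so (c) follows from the Cauchy–Schwarz inequality.

**A scalar inequality.** Put $\psi(t)=t+1/t-2$. We claim that for $1<t\le\bar q$,
$$\frac{\psi(t)}{t^2-1}\le\frac{\psi(\Theta(\bar q))}{\bar q^{\,2}-1}.\tag{8}$$
The left side equals $(t-1)/(t(t+1))$. It increases up to $t=1+\sqrt2$, where it attains its maximum $3-2\sqrt2$. If $\bar q^{\,2}\le5$, then (8) follows from this monotonicity and $\Theta(\bar q)\ge\bar q$. If $\bar q^{\,2}\ge5$, the right side is
$$\frac1{4(1+3\bar q^{\,-2}-4\bar q^{\,-4})}\ge\frac{25}{144}>3-2\sqrt2.$$

**Proof of (b).** Let $\theta_o$ be the probability that $\xi_i(o)\ne\xi_j(o)$. Use (a) and the identity $g_i+g_j=g_ig_j\sum_o(Q_i+Q_j)$. The difference of the two sides of (b) is then $g_ig_j$ times
$$\sum_o\Big\{2\sqrt{Q_iQ_j}\,\big[(1-\theta_o)\cosh(b_i-b_j)+\theta_o\cosh(b_i+b_j)\big]-Q_i-Q_j\Big\}.$$
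Consider a term with $Q_iQ_j>0$. By symmetry assume that $j$ precedes $i$, and set $t=\sqrt{Q_j/Q_i}\ge1$. The term is at least
$$\sqrt{Q_iQ_j}\,\big[\theta_o\,\psi(e^{b_i+b_j})-\psi(t)\big].$$
By (7), $t\le\bar q$ and $\theta_o\ge\pi_{ij}\ge(t^2-1)/(\bar q^{\,2}-1)$. The function $v\mapsto\ln\Theta(e^v)$ is convex, so $e^{b_i+b_j}\ge\Theta(\bar q)$. The term is therefore nonnegative by (8), the case $t=1$ being trivial. ∎

**Theorem III.7.** *Fix $d>2$. As $n\to\infty$, every network with $n$ vertices, positive weights and at most $dn/2$ edges satisfies $\chi\ge\chi_*(d)-o(1)$, uniformly over graphs and weights. In particular, (2) holds for $3\le d\le5$.*

*Proof.* Fix $\varepsilon\le1/2$ and $\Delta\ge2d$. Delete the vertices of degree greater than $\Delta$, of which there are at most $dn/\Delta$. Apply Lemmas III.5 and III.6 to the remaining graph, and set $X_i=Y_i=0$ at deleted vertices. Write $S_X=\sum_i\|X_i\|^2$ and $S_Y=\sum_i\|Y_i\|^2$.

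Apply the first bound of Lemma III.4 where $z_i<\Lambda$, and the second where $z_i=\Lambda$. With Lemma III.5 this gives
$$2\big[(s+1)S_Y-(s-1)S_X\big]=\sum_{i\in\mathcal V_0}\Phi(z_i)\le Kd\Big(\frac n{1-\varepsilon}-|\mathcal V_0|\Big)\le Kd\Big(2\varepsilon+\frac d\Delta\Big)n.\tag{9}$$

We need three further estimates.

- We have $\sum_{\mathcal V_0}(D_i-1)\le(2d+1)n$ and $|\mathcal V_0|\ge n/2$. Since $\|X_i\|^2\ge(D_i-1)^{-1/2}$, Jensen's inequality gives $S_X\ge n/(2\sqrt{4d+2})$.
- The range of the states gives $\|X_i\|^2\le g_i\Theta(q_i)\le C:=2(\sqrt\Delta+\Lambda)$.
- By Lemma III.6(c), $\|\sum_iX_i\|^2\le C\big(n\Delta^{2\ell+1}+2n^2(1-\varepsilon)^{\ell/2}\big)$ for every $\ell$. Hence $\|\sum_iX_i\|^2=o(n^2)$ for fixed $\varepsilon$ and $\Delta$.

Every weighted degree is at most $\mu_n$. So the edges at deleted vertices have total weight at most $\mu_ndn/\Delta$. Rayleigh quotients and Lemma III.6(b) now give
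$$\mu_2\big(S_X-o(n)\big)\le\sum_{ij\in\mathcal E}w_{ij}\|X_i-X_j\|^2\le\mu_n\Big(S_Y+\frac{Cdn}\Delta\Big).$$
Dividing by $\mu_nS_X$ and using (9), we get
$$\frac1\chi\le\frac{s-1}{s+1}+O\big(\varepsilon+\Delta^{-1/2}\big)+o(1),$$
where the implied constant depends only on $d$. Let $n\to\infty$, and then $\varepsilon\to0$ and $\Delta\to\infty$. ∎

### C. Message Cost over All Networks

Let $q_*=1.8392\ldots$ be the real root of $q^3=q^2+q+1$, and let $C_*=q_*^2(q_*^2+1)/2=7.4137\ldots$.

**Theorem III.8.** *For every $\eta>0$ there are $n_0$ and $\kappa_0$ such that, under Assumptions 1 and 2, every network with $n\ge n_0$ satisfies*
$$\mathcal M_\kappa\ge(C_*-\eta)\sqrt\kappa\qquad\text{for all }\kappa\ge\kappa_0.$$

*Proof.* We first show that $d\sqrt{\chi_*(d)}\ge2C_*$ for all $d>2$.

For $d\le3$ we have $K=r^4(1-r^2)\le1/8$. By (5), $\chi_*=(s+1)^2/(Kc)\ge32/(d-2)$. Hence $d\sqrt{\chi_*}\ge16$.

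For $3\le d\le5$ put $q=\sqrt{d-1}$. Then $d\sqrt{\chi_*}=(q^2+1)(q+1)/(q-1)$. Its derivative has the sign of $q^3-q^2-q-1$, so its minimum is attained at $q_*$ and equals $2C_*$.

For $d\ge5$ we claim $d\sqrt{\chi_*}\ge15$. This is trivial for $d\ge15$. For $d<15$ it is equivalent to $s\le(225+d^2)/(225-d^2)$. That inequality follows from
$$\frac{225+d^2}{225-d^2}-\frac54\ge\frac{9(d-5)(d+5)}{800}\ge\frac3{64}(d-5)\sqrt{d-1},$$
where we used $d+5\ge2\sqrt{6(d-1)}$.

Now take any sequence of networks with $n\to\infty$ and $d\sqrt\chi$ bounded. Every subsequence has a further subsequence on which $d\to d_\infty\ge2$. Apply Theorem III.7 with degree bounds decreasing to $d_\infty$. Since $\chi_*$ is continuous and tends to infinity at 2, we obtain $\liminf d\sqrt\chi\ge2C_*$. Theorem III.3 completes the proof. ∎

## IV. Examples of Near-Optimal Networks

We use two published results.

- **Friedman [13].** For fixed $k\ge3$, with probability tending to one, all nontrivial adjacency eigenvalues of a large random $k$-regular graph have modulus at most $2\sqrt{k-1}+o(1)$.
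- **Bordenave and Collins [14].** Take a uniformly random lift, of order tending to infinity, of a fixed finite weighted graph. With probability tending to one, every Laplacian eigenvalue not inherited from the base graph is within $o(1)$ of the Laplacian spectrum of the universal covering tree.

Let $\chi_{\rm opt}(d)$ be the limit inferior, as $n\to\infty$, of the infimum of $\chi$ over networks with $n$ vertices and at most $dn/2$ edges.

**Theorem IV.1.** *We have $\chi_{\rm opt}(d)=\chi_*(d)$ for $d=3,4,5$. In particular, $\chi_{\rm opt}(3)=17+12\sqrt2$. As $d\downarrow2$,*
$$22+10\sqrt5-o(1)\le(d-2)\,\chi_{\rm opt}(d)\le24+12\sqrt3+o(1).$$

The two constants are $44.360\ldots$ and $44.784\ldots$.

*Proof.* The first statement follows from Theorem III.7 and [13]. As $d\downarrow2$ we have $r\to(\sqrt5-1)/2$ and $s\to1$. By (5), $(d-2)\chi_*=(s+1)^2/K\to22+10\sqrt5$.

For the upper bound we use a weighted version of the pendant-vertex construction of [9]. Take a random 4-regular graph with unit weights, and attach $k-1$ leaves to each vertex by edges of weight $w=2/k$. The average degree is $2+2/k$.

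Differences of sibling leaves are eigenvectors with eigenvalue $w$. Each Laplacian eigenvalue $\mu$ of the regular graph gives two more eigenvalues, the roots of $t^2-(\mu+2)t+\mu w$. For $\mu=0$ these are $0$ and $2$. Otherwise they lie in $[\mu w/(\mu+2),\ \mu+2]$, and $|\mu-4|\le2\sqrt3+o(1)$. Therefore
$$\chi\le\frac{(6+2\sqrt3)(6-2\sqrt3)}{(4-2\sqrt3)\,w}+o(1)=(12+6\sqrt3)k+o(1).$$
Take $k=\lceil2/(d-2)\rceil$. ∎

By Theorem III.3, the leading constant of the message cost of a network is $d\sqrt\chi/2$.

**Theorem IV.2.** *As $n\to\infty$, every regular graph with positive weights has $d\sqrt\chi/2\ge4+2\sqrt3-o(1)$. Random 4-regular graphs attain this value asymptotically, and no other degree does. There are arbitrarily large irregular networks with*
$$d\sqrt\chi/2\le9\sqrt{11}/4+o(1),\qquad\text{where }9\sqrt{11}/4<4+2\sqrt3.$$

*Proof.* By Theorem III.7 and the proof of Theorem III.8, the asymptotic lower bounds on $d\sqrt\chi$ for degrees $2$, $3$, $4$ and at least $5$ are $\infty$, $9+6\sqrt2$, $8+4\sqrt3$ and $15$. The smallest is $8+4\sqrt3$, and [13] shows that it is attained.

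For the irregular example, take $K_{4,4}$ with unit weights and add a perfect matching of weight $0.9$ on its right side. This graph has $d=9/2$, and its distinct Laplacian eigenvalues are $0$, $4$, $5.8$ and $8$. We show that its covering tree has spectrum in $[0.75,\,8.25]$. Its random lifts then have $\chi\le11+o(1)$ by [14].

Orient the tree away from a fixed end, so that every vertex has exactly one parent. On an edge with parent $i$ and child $j$, use $2|x_ix_j|\le tx_i^2+x_j^2/t$. Take $t=t_1$ from left to right, $t=t_2$ from right to left, and $t=t_3$ on matching edges. The off-diagonal part of the Laplacian form is then at most $\sum_i\gamma_ix_i^2$ in absolute value, with $\gamma_i$ bounded as follows.

| Vertex | $\gamma_i$ | $t=(0.5065,\,0.578,\,0.49)$ | $t=(0.637,\,0.428,\,0.55)$ |
|---|---|---|---|
| left | $1/t_2+3t_1$ | $<3.25$ | $<4.25$ |
| right, with left parent | $1/t_1+3t_2+0.9t_3$ | $<4.15$ | $<3.35$ |
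| right, with right parent | $0.9/t_3+4t_2$ | $<4.15$ | $<3.35$ |

The diagonal entries are $4$ on the left and $4.9$ on the right. Subtracting the first column of bounds gives $0.75$, and adding the second gives $8.25$. ∎

## V. Concluding Remarks

For large networks and ill-conditioned quadratic problems, optimally tuned FlexPD-G on a random 4-regular graph is within $0.7\%$ of the smallest message cost available to FlexPD with positive edge weights and common constant stepsizes. This agrees with the experiment in [1], although that experiment uses ten agents and FlexPD-C and so lies outside our asymptotic regime.

We have not determined the exact optimal constant, which lies between $7.413$ and $7.463$. Nor have we found the smallest average degree at which (2) holds. The bound $\chi_*(d)$ for $d>5$ serves only to exclude denser networks and is not claimed to be sharp. Negative edge weights and agent-dependent stepsizes are not covered.
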